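# Which Stale Plans Does a Robot Pay For? Turning-Based Regret Bounds in Time-Varying MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with a small replanning budget spends most of its mission following plans made for dynamics that have since drifted. Existing regret bounds charge it for the drift in every interval between updates. We ask how many of these charges can be incurred together. In time-varying Markov decision processes (TVMDPs), the answer is set by the *turning* $K$ of the transition kernel, the total change in its direction of motion. We show that the drift cost of the skip-update scheme is bounded by a multiple of the sum of its $K+1$ largest charges, however many intervals there are. The bound needs no mixing, smoothness or action-gap assumption, and a matching lower bound holds for every schedule. With horizon $T$, total drift $V$ and $B$ updates, a rule that equalizes the charges lowers the drift cost from $O(TV/B)$ to $O((K+1)TV/B^2)$. When updates reveal the model, this rule, suitably tuned, is minimax optimal up to constant factors in the regret and the budget. Periodic, drift-threshold and earlier regret-guided schedules can all lose order $TV/B$ even when $K=0$.

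## 1 Introduction

The dynamics of a robot change over a long mission: soil loosens, actuators wear, and wind builds. Such changes are often irregular in speed but persistent in direction. If only a few model updates are affordable, the robot must follow a stale plan between them. Musavi et al. [1] formalize this as a budgeted TVMDP and bound the regret by adding up a drift charge for each interval between updates. Each charge describes the worst case for its own interval, which leaves a question:

> *How many of its stale plans can a robot be made to pay for in one mission?*

Analyses of infrequent updates have so far counted all of them. The bounds of Lee et al. [3], Musavi and Ornik [2] and Musavi et al. [1] sum, over every interval, the model change accumulated while a policy is held. If drift $V$ is spread evenly over $T$ steps and there are $B$ updates, these sums have order $TV/B$ at best. Bounds for planning with forecasts [4] are likewise additive in the model error. Learning bounds based on variation budgets [5, 6] measure how far the model moves and ignore its direction.

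Other work uses the shape of the change. Jia et al. [7] obtain faster bandit rates when rewards are smooth in time, through an argument in which the adversary has limited capacity to cause regret. Zhang et al. [8] study differentiable paths of discounted MDPs; their stability bound adds curvature and inverse-gap terms to a path-length term. In parametric optimization, $B$ well-chosen solutions approximate a convex one-parameter family to accuracy $O(1/B^2)$ [9, 10]. This last fact is the closest antecedent of our result. It does not apply directly, because values are not convex in the kernel, the kernel path may bend, and each plan determines the states from which later plans start.

In this paper, we show that the number of charges actually paid is governed by how much the drift changes direction. The upper bound concerns the planner of [1], without any forecasting.

**Contributions.** We give (i) a regret bound for arbitrary finite TVMDPs in which only the $K+1$ largest drift charges appear; (ii) matching lower bounds for fixed and for adaptive randomized schedules; and (iii) an update rule attaining them, which improves the worst-case regret of the rule in [1] on straight drift by a factor of order $B$ when $B\le\sqrt{TV}$.

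**Outline.** Section 2 describes the setting. Section 3 states the bounds and the rule, and Section 4 compares schedules. Section 5 concludes. The remaining proofs are in the appendices.

## 2 Problem Formulation

Consider a TVMDP with finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $T\ge3$, and unknown kernels $P_0,\dots,P_{T-1}$. A transition earns a known reward $R(s,a,s')\in[0,1]$, so expected rewards drift with the kernel. For a signed kernel $U$, let
$$\|U\|=\max_{s,a}\tfrac12\sum_{s'}|U(s'\mid s,a)|.$$
The agent knows a *profile* $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{T-2})$ with $\delta_t:=\|P_{t+1}-P_t\|\le\varepsilon_t$. Put $V=\sum_t\varepsilon_t$ and $L=\sum_t\delta_t$.

**Definition 1 (Turning).** List the nonzero increments $P_{t+1}-P_t$ in order and scale each to unit norm. The *turning* is the sum of the distances between consecutive members of this list. The drift is *straight* if its turning is zero. Throughout, $K\ge0$ is an integer upper bound on the turning.

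Turning is a discrete total curvature. Pauses, bursts and other changes of speed do not affect it.

**Example 1 (Wheel slip).** The rover of [1] has $P_t=(1-\rho_t)P^{\rm cmd}+\rho_tP^{\rm slip}$ for two fixed kernels. Its drift is straight whenever $\rho_t$ is monotone, and each reversal adds $2$ to the turning. Seven of the eight settings in the main simulation table of [1] are straight. For this model, our drift norm equals the entrywise norm used there.

### 2.1 Skip-update Algorithm

For a kernel $P$ and a planning horizon $H$, define
$$(Q_Pv)(s,a)=\sum_{s'}P(s'\mid s,a)\,[R(s,a,s')+v(s')],\qquad \mathcal B_Pv=\max_aQ_Pv,\qquad W_P=\mathcal B_P^{H-1}0 .$$
A *schedule* is a list of $N\le B$ update times $1=\tau_0<\dots<\tau_{N-1}\le T-1$. Write $n_k=\tau_k-1$ and $n_N=T-1$. After an arbitrary action at time $0$, the algorithm alternates between two phases.

- **Update phase.** At time $\tau_k$ it obtains a kernel $\hat P_k$ with $\|\hat P_k-P_{n_k}\|\le e$. It computes the first-step policy $\pi_k(s)\in\arg\max_a(Q_{\hat P_k}W_{\hat P_k})(s,a)$.
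- **Skip phase.** For $n_k<t\le n_{k+1}$ it plays $a_t=\pi_k(\hat s_t)$, where $\hat s_t$ is any estimate of the state.

The main simulations of [1] have $e=0$. That paper also shortens the planning horizon in the last $H$ steps, which changes the return by at most $H$.

Let $M$ bound, for every initial state, the expected number of steps with $\pi_k(\hat s_t)\ne\pi_k(s_t)$. If the controller has state feedback, then $M=0$.

### 2.2 Performance Metric: Dynamic Regret

Let $J_T^\star(s)$ be the optimal expected return from $s$ when all kernels are known in advance and all states are observed. Let $J_T^{\rm alg}(s)$ be the expected return of the agent. The dynamic regret is
$$\mathcal{DR}(T)=\max_s\big(J_T^\star(s)-J_T^{\rm alg}(s)\big).$$

## 3 Main Results

### 3.1 Dynamic Regret Analysis

We first define the charge attached to an interval, and two constants describing the planner.

**Definition 2 (Stale area).** The *area* of an interval $(i,j]$ is
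$$A(i,j)=\sum_{t=i+1}^{j}\min\{1,\ \varepsilon_i+\dots+\varepsilon_{t-1}\}.$$
For a schedule, let $A_k=A(n_k,n_{k+1})$. Let $\mathrm{Top}_j$ be the sum of the $j$ largest $A_k$, or of all of them if $j>N$.

**Definition 3 (Planner constants).** Write $\mathrm{sp}(v)=\max v-\min v$. The *residual* is
$$\beta=\max_t\mathrm{sp}(\mathcal B_{P_t}W_{P_t}-W_{P_t}).$$
A *sensitivity* is a number $\Gamma$ such that
$$1+\mathrm{sp}(W_P)\le\Gamma,\qquad \mathrm{sp}(W_P-W_{P'})\le\Gamma\|P-P'\|$$
for all true and estimated kernels $P,P'$.

These definitions impose no restriction, since $\Gamma=H^2$ is always valid. Under block contraction of the kind used in [1, 4], $\Gamma$ is bounded independently of $H$ and $\beta$ decays exponentially in $H$ (Lemma 1).

**Theorem 1 (Only the largest areas count).** *For every TVMDP with turning at most $K$ and every schedule, the skip-update algorithm satisfies*
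$$\mathcal{DR}(T)\le 30\,\Gamma\,\mathrm{Top}_{K+1}+\Gamma(3L+2)+\mathcal E,\qquad \mathcal E:=3(\beta+3\Gamma e)T+3\Gamma M .$$
*Moreover, $L\le\min\{V,4K+2\}$.*

**Interpretation.** The term $\mathcal E$ collects the errors from horizon truncation, model estimation and state estimation, each of which has a counterpart in [1, Theorem 1]. The other terms form the *drift cost*. Earlier bounds sum a drift charge over all intervals. Here, for straight drift, the whole mission costs no more than a multiple of the single largest charge.

The mechanism is easiest to see without states. Suppose action $a$ earns $c_a+x_a\rho_t$ with $\rho_t$ increasing, and let $x^{(k)}$ be the slope of the best action at time $n_k$. The loss at $t\in(n_k,n_{k+1}]$ is at most $(\rho_t-\rho_{n_k})(x^{(k+1)}-x^{(k)})$. The slope differences are nonnegative and telescope. This is the classical tangent argument behind [9, 10].

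In an MDP the slope of a plan depends on the state, and without mixing it cannot be replaced by a stationary average. The proof in Appendix B instead compares the plan with an *earlier* value function. This gives a single lower bound on its slope at all states, up to a correction that telescopes along the trajectory.

### 3.2 Lower Bounds

Let $\mathcal C(\varepsilon,K)$ be the class of TVMDPs with profile $\varepsilon$, turning at most $K$, and
$$\mathcal S=\{0,1\},\quad \mathcal A=\{-1,1\}^{K+1},\quad R(s,a,s')=s',\quad P_t(1\mid s,a)=p_t(a)\in[\tfrac14,\tfrac34].$$
On this class $W_P$ is constant. With exact updates and the same tie-breaking in both states, the skip-update algorithm therefore has $\Gamma=1$ and $\mathcal E=0$, even if it never observes the state.

The lower bounds allow a stronger agent. At an update time $\tau$, a *budgeted agent* learns $P_0,\dots,P_{\tau-1}$ and the trajectory through $s_\tau$. It then chooses, possibly at random, its next update time and one map $\mathcal S\to\mathcal A$ for each step until then. These maps are applied to the true state. It makes at most $B$ updates, the first at time $1$.

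Let $\Lambda_B$ be the least value of $\max_kA_k$ over schedules with at most $B$ updates.

**Theorem 2 (Lower bounds).** *Fix any profile $\varepsilon$ and any $K$.*

*(a) Every budgeted agent that follows a fixed schedule has $\mathcal{DR}(T)\ge\frac1{16}\mathrm{Top}_{K+1}$ on some member of $\mathcal C(\varepsilon,K)$.*

*(b) If $\Lambda_{18B}>1$, every budgeted agent has $\mathcal{DR}(T)\ge\frac1{32}\min\{B,K+1\}\,\Lambda_{18B}$ on some member of $\mathcal C(\varepsilon,K)$.*

The proof is in Appendix C. In its construction every transition probability is monotone in time. Entrywise monotonicity therefore cannot replace bounded turning in Theorem 1.

### 3.3 Update Rule Design

The two theorems suggest keeping the largest area small. The following rule does so using only past drift bounds and a threshold $\lambda\ge1$. Triggers based on accumulated delay are familiar from packet acknowledgment [11].

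> **Algorithm 1 (Area rule).** Update at time $1$ and set $n\leftarrow0$. For $t=2,\dots,T-1$: if $A(n,t)>\lambda$, update at time $t$ and set $n\leftarrow t-1$.

**Proposition 1.** *Every interval produced by the area rule has area at most $\lambda$. The rule uses at most $B$ updates if $\lambda\ge\Lambda_B$, and also if $\lambda\ge4TV/B^2$.*

**Corollary 1.** *(a) With $\lambda=\max\{1,4TV/B^2\}$, in every TVMDP,*
$$\mathcal{DR}(T)\le\Gamma(K+1)\Big(\frac{120\,TV}{B^2}+42\Big)+\mathcal E .$$
*(b) If $\Lambda_{18B}>1$, the minimax regret $\mathcal{DR}^\star$ of budgeted agents on $\mathcal C(\varepsilon,K)$ satisfies*
$$\tfrac1{32}\min\{B,K+1\}\,\Lambda_{18B}\ \le\ \mathcal{DR}^\star\ \le\ 44\min\{B,K+1\}\,\Lambda_B .$$
*The area rule with $\lambda=\Lambda_B$ meets the upper bound for all $K$ simultaneously.*

*Proof.* Apply Theorem 1 with $\mathrm{Top}_{K+1}\le\min\{B,K+1\}\lambda$ and $L\le4K+2$. For (b), note also that $L\le\sum_kA_k\le B\Lambda_B$ and $\Lambda_B>1$, so $L\le4\min\{B,K+1\}\Lambda_B$. The lower bound is Theorem 2(b). ∎

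For a constant profile with $V\le B$ and $TV/B^2$ above an absolute constant, both $\Lambda_B$ and $\Lambda_{18B}$ have order $TV/B^2$. Hence
$$\mathcal{DR}^\star=\Theta\Big(\min\{B,K+1\}\,\frac{TV}{B^2}\Big).$$
The rate $TV/B$ is thus necessary only when the drift can change direction about as often as the robot updates. For bounded $K$, order $\sqrt{TV}$ updates already keep the drift cost at $O(\Gamma)$.

## 4 Comparison of Update Schedules

The improved rate depends on the schedule. On $\mathcal C(\varepsilon,0)$, the area rule has regret at most $120TV/B^2+42$ for every profile. The standard alternatives do not.

**Proposition 2.** *Let $0<V\le1$ and $B\le T-1$. Each rule below has regret at least $TV/(64B)$ on some member of $\mathcal C(\varepsilon,0)$, for some profile of total $V$:*

1. *any fixed schedule chosen without reference to the profile, such as a periodic one;*
2. *updating when the summed drift bound since the last update exceeds $V/B$;*
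3. *the regret-guided rule of [1, Algorithm 1], with any weights and threshold.*

*Proof.* Each schedule is deterministic once the profile is given. By Theorem 2(a), it suffices to find an interval of area at least $TV/(4B)$. Let $q=\lfloor(T-1)/B\rfloor$. Spreading $V$ evenly over $q$ consecutive steps of one interval gives area at least $V(q+1)/2\ge TV/(2B)$. Every schedule has an interval that long, which proves case 1.

For case 2, spread $V/B$ evenly over the first $\lfloor(T-1)/2\rfloor$ increments and the remainder over the rest. The first interval has area at least $TV/(4B)$.

For case 3, suppose that after an update at $\tau$ there are $r=T-\tau$ steps and $b\ge1$ updates left. The pacing condition of [1] forces an update at $\tau+j$ once $j\ge\lceil(r-j)/b\rceil$, that is, once $j\ge r/(b+1)$. At least $\lfloor rb/(b+1)\rfloor$ steps then remain. The inequality $r\ge q(b+1)$ holds initially and is therefore preserved. So, whatever the profile, the last interval contains the final $q$ steps. Spread $V$ over these. ∎

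## 5 Concluding Remarks

The worst-case cost of stale plans is determined by the $K+1$ largest stale areas. When dynamics drift in a persistent direction, a robot should equalize these areas, and doubling its budget then divides the leading term of its regret bound by four.

**Limitations.** We treat the model error $e$ as given and do not bound it for the single-transition likelihood estimator of [1]. Our optimality statements concern updates that reveal the model. The state error $M$ is also given. Some such term is unavoidable: if states are fresh coin flips and the reward is for naming them, each unobserved step costs $1/2$ without any drift. We do not show that the dependence on $\Gamma$ is optimal, and the lower bounds use $2^{K+1}$ actions. The constants are too large to rank schedules at the small budgets tested in [1], and we report no experiments.

## References

[1] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, and M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.

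[2] N. Musavi and M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255, 2026.

[3] H. Lee, M. Jin, J. Lavaei, and S. Sojoudi. Pausing policy learning in non-stationary reinforcement learning. *ICML*, 2024.

[4] Z. Zhang, Y. Nakahira, and G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *TMLR*, 2025.

[5] W. C. Cheung, D. Simchi-Levi, and R. Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*, 2020.

[6] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

[7] S. Jia, Q. Xie, N. Kallus, and P. I. Frazier. Smooth non-stationary bandits. *ICML*, 2023.

[8] Z. Zhang, M. Imani, and T. Lan. Geometry of drifting MDPs with path-integral stability certificates. arXiv:2601.21991, 2026.

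[9] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[10] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[11] D. R. Dooly, S. A. Goldman, and S. D. Scott. On-line analysis of the TCP acknowledgment delay problem. *Journal of the ACM*, 48, 2001.

[12] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[13] I. Fáry. Sur certaines inégalités géométriques. *Acta Sci. Math. (Szeged)*, 12, 1950.

## Appendix A: Additional Details for the Planner and the Update Rule

We repeatedly use the standard inequality
$$\Big|\sum_{s'}U(s'\mid s,a)f(s')\Big|\le\|U\|\,\mathrm{sp}(f),\tag{1}$$
valid whenever the rows of $U$ sum to zero. Bellman operators are nonexpansive in span [12].

**Lemma 1.** *The value $\Gamma=H^2$ is a sensitivity. Suppose in addition that, for some $m\ge1$ and $\alpha<1$, every true and estimated kernel satisfies $\mathrm{sp}(\mathcal B_P^mv-\mathcal B_P^mv')\le\alpha\,\mathrm{sp}(v-v')$ for all $v,v'$. Then, with $h=m/(1-\alpha)$, the value $\Gamma=4h^2$ is a sensitivity and $\beta\le\alpha^{\lfloor(H-1)/m\rfloor}$.*

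*Proof.* Let $v_i=\mathcal B_{P'}^i0$. Then
$$W_P-W_{P'}=\sum_{i=0}^{H-2}\big(\mathcal B_P^{H-2-i}\mathcal B_Pv_i-\mathcal B_P^{H-2-i}\mathcal B_{P'}v_i\big).$$
By (1), the $i$th term has span at most $2(1+\mathrm{sp}(v_i))\|P-P'\|$. The first claim follows from $\mathrm{sp}(v_i)\le i$.

Under contraction, $\mathrm{sp}(v_{i+1}-v_i)\le\alpha^{\lfloor i/m\rfloor}$. This bounds $\beta$ and gives $\mathrm{sp}(v_i)\le h$. The $i$th term also gains a factor $\alpha^{\lfloor(H-2-i)/m\rfloor}$, so the sum has span at most $2h(1+h)\|P-P'\|$. ∎

**Proof of Proposition 1.** A one-step interval has area at most $1\le\lambda$, and the rule extends an interval only while its area stays at most $\lambda$. Area is monotone under inclusion of intervals. By induction, the $k$th endpoint of the rule is therefore no earlier than that of any schedule whose areas are all at most $\lambda$. This proves the claim for $\lambda\ge\Lambda_B$.

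Now let $\lambda\ge4TV/B^2$ and $N\ge2$. For $k\le N-2$, put $\ell_k=n_{k+1}-n_k$ and $V_k=\varepsilon_{n_k}+\dots+\varepsilon_{n_{k+1}}$. The trigger gives $\lambda<A(n_k,n_{k+1}+1)\le2\ell_kV_k$. Since $\sum\ell_k\le T$ and $\sum V_k\le2V$, Cauchy–Schwarz yields $(N-1)\sqrt\lambda<2\sqrt{TV}\le B\sqrt\lambda$. Hence $N\le B$. ∎

## Appendix B: Proof of Theorem 1 and Supporting Results

### Notation and Definitions

Write $P_{t+1}-P_t=\delta_tu_t$ with $\|u_t\|=1$. Where $\delta_t=0$, and at $t=T-1$, copy the preceding direction, or the first direction if none precedes. This leaves the turning unchanged. If the kernel never moves, set $u_t=0$. For $i\le j$ define
$$d(i,j)=\sum_{i\le\ell<j}\delta_\ell,\qquad \Omega(i,j)=\Gamma\sum_{i\le\ell<j}\big(\|u_{\ell+1}-u_\ell\|+\delta_\ell\big),$$
and extend both symmetrically. Both are additive over adjacent intervals. Put $W_t=W_{P_t}$ and
$$F_t(s,a)=(Q_{P_t}W_t)(s,a)-W_t(s),\qquad g_t=\max_{s,a}F_t(s,a),\qquad z_t=g_t-F_t\ge0,$$
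$$(\nabla_tv)(s,a)=\sum_{s'}P_t(s'\mid s,a)v(s')-v(s),\qquad \psi_t(s,a)=\sum_{s'}u_t(s'\mid s,a)[R(s,a,s')+W_t(s')].$$
The function $z_t$ is the slack of $(g_t,W_t)$ in the average-reward linear program [12]. Note that $|\nabla_tv|\le\mathrm{sp}(v)$ and $|\psi_t|\le\Gamma$.

Let $\gamma=\beta+3\Gamma e$. A pair $(s,a)$ is *tight at $t$* if $z_t(s,a)\le\gamma$.

### B.1 Helper Lemma: Perturbation Along the Path

Part (a) below is a normed-space version of Fáry's inequality between length and total curvature [13].

**Lemma 2.**

*(a) $L\le4K+2$.*

*(b) $|F_j-F_n|\le2\Gamma d(n,j)$, $\ |g_j-g_n|\le2\Gamma d(n,j)$, and $z_t\le\beta+\Gamma$.*

*(c) A pair $(s,a)$ is tight at $t$ if $a$ maximizes $F_t(s,\cdot)$. Every pair $(s,\pi_k(s))$ is tight at $n_k$.*

*(d) Let $y=d(n,j)$ if $j\ge n$, and $y=-d(n,j)$ otherwise. At every pair,*
$$\big|F_j-F_n-y\,\psi_n-\nabla_n(W_j-W_n)\big|\le|y|\,\Omega(n,j).\tag{2}$$

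*Proof.* (a) Split the increments greedily into maximal runs with internal turning at most $1/2$. Each run but the last, together with the turn that ends it, uses more than $1/2$ of the turning. So there are at most $2K+1$ runs. Within a run every direction is within $1/2$ of the first, whence $\|\sum\delta_tu_t\|\ge\frac12\sum\delta_t$. The left side is a distance between two kernels and is at most $1$. Each run thus has length at most $2$.

(b) We have the identity
$$F_j-F_n=(P_j-P_n)(R+W_n)+\nabla_j(W_j-W_n).\tag{3}$$
Each term is at most $\Gamma d(n,j)$ in absolute value, which gives the first two bounds. For the third, $g_t-\max_aF_t(s,a)\le\beta$, and $F_t(s,\cdot)$ has span at most $1+\mathrm{sp}(W_t)\le\Gamma$.

(c) The first statement follows from $g_t-\max_aF_t(s,a)\le\beta$. For the second, write $P=P_{n_k}$ and $\hat P=\hat P_k$. Then
$$Q_{\hat P}W_{\hat P}-Q_PW_P=(\hat P-P)(R+W_P)+\hat P(W_{\hat P}-W_P)$$
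has span at most $2\Gamma e+\Gamma e$. So $\pi_k(s)$ maximizes $F_{n_k}(s,\cdot)$ to within $3\Gamma e$.

(d) By (3), the expression inside the absolute value equals
$$(P_j-P_n-yu_n)(R+W_n)+(P_j-P_n)(W_j-W_n).$$
The norm of $P_j-P_n-yu_n$ is at most $|y|$ times the turning between $n$ and $j$. The second term is at most $\Gamma y^2$ in absolute value. Applying (1) gives (2). ∎

### B.2 Proof of Theorem 1

The main step is the following lemma, proved in B.4. Fix the initial state, and let $M_k$ be the expected number of steps in $(n_k,n_{k+1}]$ with $a_t\ne\pi_k(s_t)$.

**Lemma 3.** *There are numbers $v_k\in[0,6\Gamma]$ with $\sum_kv_k\le3\Gamma+6\,\Omega(0,T-1)$ such that, for every $k$,*
$$\mathbb E\sum_{t=n_k+1}^{n_{k+1}}z_t(s_t,a_t)\le v_kA_k+3\gamma(n_{k+1}-n_k)+2\Gamma d(n_k,n_{k+1})+3\Gamma M_k .$$

By the definition of $F_t$, the expected return of any strategy equals
$$\sum_{t=0}^{T-1}g_t-\mathbb E\sum_{t=0}^{T-1}z_t(s_t,a_t)-\mathbb EY,$$
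where
$$Y=\sum_{t=0}^{T-1}[W_t(s_{t+1})-W_t(s_t)]=W_{T-1}(s_T)-W_0(s_0)-\sum_{t=1}^{T-1}(W_t-W_{t-1})(s_t).$$
For fixed $s_0$, all possible values of $Y$ lie in an interval of length $\Gamma(1+L)$. Since $z_t\ge0$ along the optimal trajectory,
$$J_T^\star(s_0)-J_T^{\rm alg}(s_0)\le\mathbb E^{\rm alg}\sum_{t=0}^{T-1}z_t(s_t,a_t)+\Gamma(1+L).$$
Bound $z_0$ by $\beta+\Gamma$ and the other terms by Lemma 3. This gives
$$\mathcal{DR}(T)\le\sum_kv_kA_k+3\gamma T+3\Gamma M+\Gamma(3L+2).$$
By Lemma 2(a), $\Omega(0,T-1)\le\Gamma(K+L)\le\Gamma(5K+2)$. The numbers $v_k/(30\Gamma)$ therefore lie in $[0,1]$ and sum to at most $K+1$. Hence $\sum_kv_kA_k\le30\Gamma\,\mathrm{Top}_{K+1}$. ∎

### B.3 Analysis at Update Times

For each time $n$, define the *look-back slope*
$$x_n=\max\Big\{-\Gamma,\ \max_{j<n:\ d(j,n)>0}\Big[\frac{g_n-g_j-\gamma}{d(j,n)}-\Omega(j,n)\Big]\Big\},$$
where an empty maximum is $-\infty$. By Lemma 2(b), $x_n\in[-\Gamma,2\Gamma]$. The next lemma shows that $x_n$ bounds the slope of every plan made at $n$ from below, and that a steep rise of $g$ raises all later look-back slopes.

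**Lemma 4.** *(a) For each $n$ there is $\varphi_n:\mathcal S\to\mathbb R$ with $\mathrm{sp}(\varphi_n)\le\Gamma$ such that*
$$\psi_n\ge x_n+\nabla_n\varphi_n\quad\text{at every pair that is tight at }n.$$
*(b) If $n<t\le n'$ and $d(n,t)>0$, then*
$$x_{n'}\ge\frac{g_t-g_n-2\gamma}{d(n,t)}-2\,\Omega(n,n').$$

*Proof.* (a) If $x_n=-\Gamma$, take $\varphi_n=0$. Otherwise let $j$ attain the inner maximum and put $d=d(j,n)$. At a pair tight at $n$, inequality (2) gives
$$g_j\ge F_j\ge g_n-\gamma-d\,\psi_n+\nabla_n(W_j-W_n)-d\,\Omega(j,n).$$
Divide by $d$ and take $\varphi_n=(W_j-W_n)/d$.

(b) Choose a policy maximizing $F_t(s,\cdot)$ at each state. Let $\mu$ be any stationary state–action distribution of this policy under the frozen kernel $P_t$; one exists because $\mathcal S$ is finite. Then $\mu$ is supported on pairs tight at $t$, and $\mu(\nabla_tv)=0$ for every $v$. Put $p=\mu(\psi_t)$. Averaging (2) under $\mu$, with base time $t$, gives
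$$g_n\ge g_t-\gamma-d(n,t)\,[\,p+\Omega(n,t)\,],\qquad g_{n'}\ge g_t-\gamma+d(t,n')\,[\,p-\Omega(t,n')\,].$$
Let $c=(g_t-g_n-2\gamma)/d(n,t)$. The first inequality implies $p\ge c-\Omega(n,t)$. Substituting this into the second,
$$g_{n'}-g_n-\gamma\ \ge\ c\,d(n,t)+d(t,n')\,[\,c-\Omega(n,n')\,]\ \ge\ d(n,n')\,[\,c-\Omega(n,n')\,].$$
Now take $j=n$ in the definition of $x_{n'}$. ∎

### B.4 Analysis During Skip Intervals (Proof of Lemma 3)

**The weights.** Let $w_k$ be the least nonnegative number such that
$$g_t-g_{n_k}\le2\gamma+(x_{n_k}+w_k)\,d(n_k,t)\qquad\text{for all }t\in(n_k,n_{k+1}].\tag{4}$$
It exists because $g_t=g_{n_k}$ whenever $d(n_k,t)=0$. If $w_k>0$, equality holds in (4) at some $t$ with $d(n_k,t)>0$. Lemma 4(b) then gives
$$w_k\le x_{n'}-x_{n_k}+2\,\Omega(n_k,n')\qquad\text{for every }n'\ge n_{k+1}.$$
For each $k$ with $w_k>0$, take $n'$ to be the left endpoint of the next interval with positive $w$, or $T-1$ if there is none. The resulting inequalities telescope to
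$$\sum_kw_k\le3\Gamma+2\,\Omega(0,T-1).$$
Put $\Omega_k=\Omega(n_k,n_{k+1})$ and $v_k=\min\{6\Gamma,\ w_k+4\Omega_k\}$. These weights satisfy the stated bound on their sum.

For the rest of the proof, fix $k$ and write $n=n_k$, $\bar n=n_{k+1}$ and $d_t=d(n,t)$. By Lemma 2(b), every pair tight at $n$ satisfies
$$z_t\le\gamma+4\Gamma d_t.\tag{5}$$
By Lemma 2(c), the pair $(s_t,a_t)$ is tight at $n$ whenever $a_t=\pi_k(s_t)$. Also, $\sum_{t=n+1}^{\bar n}\min\{1,d_t\}\le A_k$.

**Intervals with $d_{\bar n}>1$.** Here $\Omega_k>\Gamma$, so $v_k\ge4\Gamma$. Every pair has $z_t\le\gamma+\Gamma$. Together with (5), this gives $z_t\le\gamma+v_k\min\{1,d_t\}$ at tight pairs. Summing over $t$ proves the claim.

**Intervals with $d_{\bar n}\le1$.** Define the potential
$$\Phi_t=W_t-W_n+d_t\,\varphi_n.$$
It satisfies $\Phi_n=0$, $\ \mathrm{sp}(\Phi_t-\Phi_{t-1})\le2\Gamma\delta_{t-1}$, and $\mathrm{sp}(\Phi_t)\le2\Gamma d_t$. At a pair tight at $n$, inequality (2) and Lemma 4(a) give
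$$F_t\ge g_n-\gamma+d_tx_n+\nabla_n\Phi_t-d_t\Omega_k .$$
By (1), $|\nabla_t\Phi_t-\nabla_n\Phi_t|\le2\Gamma d_t^2\le2d_t\Omega_k$. Combining these two bounds with (4),
$$z_t+\nabla_t\Phi_t\le3\gamma+(w_k+3\Omega_k)\,d_t .$$
By (5), the left side is also at most $\gamma+6\Gamma d_t$. It is therefore at most $3\gamma+v_kd_t$ at tight pairs. At any pair it is at most $\gamma+3\Gamma$. Consequently,
$$\mathbb E\sum_{t=n+1}^{\bar n}(z_t+\nabla_t\Phi_t)(s_t,a_t)\le v_kA_k+3\gamma(\bar n-n)+3\Gamma M_k.\tag{6}$$

Finally, $(\nabla_t\Phi_t)(s_t,a_t)$ has the same expectation as $\Phi_t(s_{t+1})-\Phi_t(s_t)$. On every trajectory, summation by parts gives
$$\sum_{t=n+1}^{\bar n}[\Phi_t(s_{t+1})-\Phi_t(s_t)]=\sum_{t=n+1}^{\bar n}\big[(\Phi_t-\Phi_{t-1})(s_{\bar n+1})-(\Phi_t-\Phi_{t-1})(s_t)\big]\ge-2\Gamma d_{\bar n}.$$
Substituting this into (6) completes the proof. ∎

## Appendix C: Proof of Theorem 2

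**The instances.** Take $G\le K+1$ disjoint intervals $(i_j,i'_j]$ in increasing order, and independent uniform signs $\sigma_1,\dots,\sigma_G$. Set
$$\theta_j(t)=\min\Big\{1,\sum_{i_j\le\ell<\min\{t,\,i'_j\}}\varepsilon_\ell\Big\},\qquad p_t(a)=\frac14+\frac12\prod_{j=1}^{G}\big(1-\theta_j(t)\,\mathbf 1\{a^{(j)}\ne\sigma_j\}\big),$$
where $a^{(j)}$ is the $j$th coordinate of the action.

For $i_j\le t<i'_j$, only $\theta_j$ changes from $t$ to $t+1$. These increments have a common direction and norm at most $\varepsilon_t$, and all increments outside the intervals vanish. The kernel norm here is the sup norm on $p$. Every direction is a nonpositive unit vector, so any two are at distance at most $1$. The turning is thus at most $G-1$, and the instance belongs to $\mathcal C(\varepsilon,K)$.

An action that agrees with all the signs earns $3/4$ in expectation at every step, which is optimal. An action with $a^{(j)}\ne\sigma_j$ loses at least $\theta_j(t)/2$ at time $t$.

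**The cost of an unwatched interval.** Call $(i,i']$ *watched* if the agent updates at some time in $[i+2,i']$. Updates up to time $i_j+1$ reveal nothing about $\sigma_j$. So the event that interval $j$ is unwatched is independent of $\sigma_j$. On that event, the maps used during the interval are also independent of $\sigma_j$.

Condition on this event. At $t=i_j+1$ the action itself is independent of $\sigma_j$, so its $j$th coordinate is wrong with probability $1/2$. At each later step, the map's action for state $0$ is wrong with probability $1/2$. Given the past and the signs, $s_t=0$ with probability at least $1/4$. Each step therefore has the wrong coordinate with probability at least $1/8$, and the expected loss on the interval is at least
$$\frac1{16}\sum_{t=i_j+1}^{i'_j}\theta_j(t)=\frac{A(i_j,i'_j)}{16}.\tag{7}$$

**Part (a).** Use the $\min\{N,K+1\}$ intervals of the schedule with the largest areas. All are unwatched. Summing (7) shows that the regret, averaged over the signs, is at least $\mathrm{Top}_{K+1}/16$.

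**Part (b).** Let $\lambda=\Lambda_{18B}>1$. Starting from time $0$, repeatedly cut off the shortest interval of area at least $\lambda$. This produces at least $9B$ intervals. Otherwise, splitting each one before its last step and appending the remainder would give a schedule with fewer than $18B$ intervals, all of area below $\lambda$.

Put $G=\min\{B,K+1\}$ and $\nu=\lceil8B/G\rceil$, so that $8B\le G\nu\le9B$. Arrange the first $G\nu$ intervals into $G$ consecutive groups of size $\nu$. Build the instance from one independently and uniformly chosen interval in each group.

Fix the agent's random seed, the uniform variables that generate the transitions, and the choices in the groups before $j$. Consider the reference run with no drift in group $j$, and let $X_j$ be the number of intervals of that group it watches.

If the chosen interval is $(i,i']$, the true run agrees with the reference run through time $i+1$, including the choice of the next update time. So the chosen interval, and every earlier one in the group, is watched in one run exactly when it is watched in the other. The chosen interval is therefore watched with probability $X_j/\nu$. Moreover, if it is the $r$th watched interval, the agent makes at least $r$ updates in the group. Averaged over the choice, the number of updates in the group is thus at least
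$$\frac{1+2+\dots+X_j}{\nu}\ge\frac{X_j^2}{2\nu}.$$

The budget now gives $\sum_j\mathbb EX_j^2\le2\nu B\le\nu^2G/4$. By Cauchy–Schwarz, $\sum_j\mathbb EX_j/\nu\le G/2$. In expectation, at least $G/2$ of the chosen intervals are unwatched. By (7), the average regret is at least $G\lambda/32$, so some instance has at least this regret. ∎
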